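# One Derivative Along a Tilt: Short Proofs for Entropic Projection Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of three guarantees that Amoukou et al. (2026) establish for Entropic Projection Alignment (EPA): ① the finite-sample bounds for the entropic projection, which they title their Main Theorem, ② the alignment theorem for estimating target performance, and ③ the guarantee for improving it. The proof of ① rests on one calculation: the derivative of a mean along an exponential tilt is a covariance. This gives the parameter, KL and total variation bounds, as well as the concentration estimate they need, without Pinsker's inequality or any quoted concentration theorem. Guarantees ② and ③ follow from that estimate and one pointwise inequality for the loss. Every constant is at least as good as the original.

## 1 Introduction

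A model trained on a labelled *source* domain often has to be assessed on a *target* domain that has no labels. EPA (Amoukou et al., 2026) reweights the source so that chosen moments agree with those of the target, using the weights closest to uniform in KL divergence. Its analysis asks ① how close the fitted projection is to its population version, ② when matching moments controls the target risk, and ③ when a gain on the reweighted source carries over to the target.

Our primary subject is ①, the result that the authors place under the heading "Main Theorem". Their proof, the only earlier one we know, quotes a different standard result for each step. We show that one elementary lemma, with the two formulas (1) and (2) below, does all of this work.

| Step | Quoted in the original proof | Used here |
|---|---|---|
| Parameter error | Strong monotonicity of the gradient | (1), applied to the tilting variable |
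| KL error | Bregman identity and descent inequality | (2) |
| Total variation error | Pinsker's inequality | (1), applied to an indicator |
| Target moment error | Vector Hoeffding inequality | (2) under the target, then Jensen and Markov |

The first two rows express the original facts in one variable. The last two remove the deeper inputs. The result is a complete proof of about one page.

The alignment theorem and the closed form of the weights are also central to EPA, and either could be regarded as its main result. We therefore prove both at full strength, but claim less for them. For ② and ③, we shorten the classical argument without changing its idea. For the closed form, we give a compact classical proof and do not claim to improve on the best known one.

**Related Works.** Entropic projections go back to Csiszár (1975, 1984), and EPA uses the formulation of Bachoc et al. (2023). Verifying optimality by a KL decomposition is standard; see Tallman and West (2022) and Dymetman (2026). The latter also organises exponential-family theory around one identity, though an algebraic one, and does not treat sampling error. Finding the tilt by minimising a moment generating function is familiar from Rogers (1994) and Föllmer and Schied (2016, Chapter 3). Barron and Sheu (1991) studied its stability under perturbation of the moments.

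Our ingredients for ① are known, and our contribution is the reduction of the whole theorem to them. Integral formulas for KL along a tilt appear, for example, in Brekelmans et al. (2020). Busa-Fekete et al. (2019) give an exact formula for total variation within an exponential family, and our covariance estimate is the Cramér–Rao argument. The proof of Hoeffding's lemma by a tilted variance is in Boucheron et al. (2013, Lemma 2.2). Pinelis (1994) works with the hyperbolic cosine of a norm, and Liu et al. (2025) average moment generating functions to avoid a union bound.

Finally, comparing a model with a hypothesis that is good on both domains is the idea of Ben-David et al. (2006) and Mansour et al. (2009).

## 2 Bounding the Entropic Projection

**Notations.** Let $P$ and $Q$ be the source and target laws on $\mathcal X\times\mathcal Y$. Hats denote empirical laws of $n$ source and $m$ target i.i.d. observations. Fix a measurable map $\Phi=(\phi_1,\dots,\phi_k):\mathcal X\to\mathbb R^k$, and put $\mu_Q=\mathbb E_{Q_X}\Phi$ and $\hat\mu_Q=\mathbb E_{\hat Q_X}\Phi$. Define
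$$H(\xi)=\log\mathbb E_{P_X}e^{\langle\xi,\Phi\rangle},\qquad dP_\xi=e^{\langle\xi,\Phi\rangle-H(\xi)}\,dP_X\quad\text{when }H(\xi)<\infty .$$
The function $\hat H$ is defined in the same way from $\hat P_X$. Norms are Euclidean unless marked, and $d_{\rm TV}(M,M')=\sup_A|M(A)-M'(A)|$.

We first state the closed form, called "Minimum KL Divergence Solution" in Amoukou et al. (2026).

**Proposition 2.1 (Closed Form).** *Let $t\in\mathbb R^k$. Suppose that $\{H<\infty\}$ is open, that $\langle v,\Phi\rangle$ is $P_X$-a.s. constant only for $v=0$, and that some law $P^\circ$ equivalent to $P_X$ has $\mathbb E_{P^\circ}\Phi=t$. Then $\mathcal J(\xi)=H(\xi)-\langle\xi,t\rangle$ is strictly convex on its domain and has a unique minimiser $\xi^\star$. Moreover, $P_{\xi^\star}$ is the unique minimiser of $\mathrm{KL}(\cdot\|P_X)$ among the laws under which $\Phi$ has mean $t$.*

See §B for the proof and for the empirical case, their Proposition 2.2. The next lemma is our tool for comparing the empirical and population solutions.

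**Lemma 2.2 (Derivative Along a Tilt).** *Let $M_0$ be a probability measure and let $Z,u$ be bounded measurable functions. Write $\mathbb E_s$, $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ for moments under the probability measure $dM_s\propto e^{sZ}dM_0$. Then*
$$\mathbb E_1u-\mathbb E_0u=\int_0^1\mathrm{Cov}_s(u,Z)\,ds, \tag{1}$$
$$\mathrm{KL}(M_0\|M_1)=\log\mathbb E_0e^{Z-\mathbb E_0Z}=\int_0^1(1-s)\,\mathrm{Var}_s(Z)\,ds. \tag{2}$$

Formula (2) is used twice, because the same quantity is both a divergence and a centred log-moment generating function. The second reading gives concentration.

**Lemma 2.3 (Target Moment Error).** *Suppose $\|\Phi\|\le R$ for some $R>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\|\hat\mu_Q-\mu_Q\|\le C_{m,k,\delta}:=R\sqrt{\frac{2k\log(2/\delta)}{m}} .$$

The following hypotheses are those of Amoukou et al. (2026), including their definition of $\alpha_n$.

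**Assumption 2.4.**

- (a) $\|\Phi\|\le R$ for some $R>0$.
- (b) $H$ is $\sigma$-strongly convex and $L$-smooth on a compact convex set $\Xi$, where $L\ge\sigma>0$.
- (c) The population and empirical dual solutions $\xi^\star,\hat\xi$ exist and lie in $\Xi$. Thus $\nabla H(\xi^\star)=\mu_Q$ and $\nabla\hat H(\hat\xi)=\hat\mu_Q$.
- (d) For each $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\sup_\Xi\|\nabla H-\nabla\hat H\|\le\alpha_n(\delta)$.

**Theorem 2.5 (Finite-Sample Bounds).** *Under Assumption 2.4, let $\delta\in(0,1)$ and $\rho=\alpha_n(\delta)+C_{m,k,\delta}$. With probability at least $1-2\delta$,*
$$\|\hat\xi-\xi^\star\|\le\frac\rho\sigma,\qquad
\mathrm{KL}(P_{\xi^\star}\|P_{\hat\xi})\le\frac L2\|\hat\xi-\xi^\star\|^2,\qquad
d_{\rm TV}(P_{\xi^\star},P_{\hat\xi})\le\frac{\sqrt L}{2}\|\hat\xi-\xi^\star\|.$$

See §A for the proofs of both lemmas and the theorem. The original statement has $\log(2k/\delta)$ where $C_{m,k,\delta}$ has $\log(2/\delta)$, so Theorem 2.5 implies it.

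*Remark 2.6.* On the same event, the proof gives two bounds that do not involve $L$:
$$\mathrm{KL}(P_{\xi^\star}\|P_{\hat\xi})\le\frac{\rho^2}{\sigma},\qquad d_{\rm TV}(P_{\xi^\star},P_{\hat\xi})\le\frac{\rho}{2\sqrt\sigma}.$$

## 3 Estimating Target Performance

We now turn from distributions to risks. Let $\mathcal H$ be a hypothesis class and $\ell:\mathcal Y^2\to[0,1]$ a loss. For laws $D,D'$ on $\mathcal X\times\mathcal Y$, put
$$\epsilon_D(h)=\mathbb E_D\,\ell(h(X),Y),\qquad \lambda_{D,D'}=\inf_{g\in\mathcal H}\big(\epsilon_D(g)+\epsilon_{D'}(g)\big).$$
This includes the case where each domain has its own deterministic labelling function.

**Definition 3.1 (Discrepancy and Alignment).** A *disagreement function* is a map $\gamma(x)=\ell(h(x),g(x))$ with $h,g\in\mathcal H$. The *discrepancy* is $\mathrm{disc}_\ell(D_X,D'_X)=\sup_\gamma|\mathbb E_{D_X}\gamma-\mathbb E_{D'_X}\gamma|$. The map $\Phi$ is *aligned* with $(\mathcal H,\ell)$ if every $\gamma$ lies in $\mathrm{span}\{1,\phi_1,\dots,\phi_k\}$.

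To prove their risk bounds, Amoukou et al. (2026) assume the triangle inequality and its reverse form. Together these say exactly that
$$|\ell(a,y)-\ell(a,b)|\le\ell(b,y)\qquad\text{for all }a,b,y. \tag{3}$$
Every symmetric loss satisfying the triangle inequality obeys (3). The next result contains their Theorem 3.6.

**Theorem 3.2 (Alignment).** *Suppose $\Phi$ is aligned with $(\mathcal H,\ell)$ and the law $P^\star$ satisfies $\mathbb E_{P^\star_X}\Phi=\mathbb E_{Q_X}\Phi$. Then $\mathrm{disc}_\ell(P^\star_X,Q_X)=0$. If (3) holds, every $h\in\mathcal H$ satisfies*
$$|\epsilon_Q(h)-\epsilon_{P^\star}(h)|\le\inf_{g\in\mathcal H}\int\ell(g(x),y)\,d|Q-P^\star|\le\lambda_{P^\star,Q},$$
*where $|Q-P^\star|$ is the total variation measure.*

See §C for the proof, which treats both signs at once and does not need the infimum to be attained. The middle term can be strictly smaller than $\lambda_{P^\star,Q}$. For example, it vanishes when $P^\star=Q$, however noisy the labels are.

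*Remark 3.3.* The reverse form cannot be dropped. Take a single input, the constant hypotheses $0$ and $1$, source label $0$, target label $1$, and $\ell(a,b)=(a-b)_+$. The triangle inequality holds, and both the discrepancy and $\lambda$ vanish. Yet the two risks of $h\equiv1$ differ by $1$.

## 4 Improving Target Performance

Let $\hat P^\star$ be the reweighted source sample, so that $\mathbb E_{\hat P^\star_X}\Phi=\hat\mu_Q$. Let $f,\tilde f\in\mathcal H$ be the initial and adapted models, which may depend on the data. Put $\Delta_{\rm emp}=\epsilon_{\hat P^\star}(f)-\epsilon_{\hat P^\star}(\tilde f)$. The following is Theorem 5.1 of Amoukou et al. (2026), with the hypotheses and threshold specified in their appendix.

**Theorem 4.1 (Improvement).** *Assume (3).*

1. *If $\Delta_{\rm emp}>2\big(\mathrm{disc}_\ell(\hat P^\star_X,\hat Q_X)+\lambda_{\hat P^\star,\hat Q}\big)$, then $\epsilon_{\hat Q}(\tilde f)<\epsilon_{\hat Q}(f)$.*
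2. *Suppose that $\|\Phi\|\le R$ and that every disagreement function can be written as $\beta_0+\langle\beta,\Phi\rangle+r$ with $\|\beta\|\le B_\Phi$ and $\|r\|_\infty\le\eta_\Phi$. Then, with probability at least $1-\delta$,*
$$\Delta_{\rm emp}>2\big(B_\Phi C_{m,k,\delta}+2\eta_\Phi+\lambda_{\hat P^\star,Q}\big)\quad\Longrightarrow\quad\epsilon_Q(\tilde f)<\epsilon_Q(f).$$

See §D for the proof. Lemma 2.3 supplies exactly the constant that the original takes from a vector Hoeffding inequality.

## 5 Conclusion

The finite-sample theorem for EPA follows from differentiating a mean along one tilt. Under the projected source, this controls the parameter, KL and total variation errors. Under the target, it controls the sampling error of the moments. The guarantees for estimation and improvement then require only linearity and inequality (3).

## References

- Amoukou, S. I., Albini, E., Bewley, T., Mishra, S., and Veloso, M. (2026). Entropic projection alignment: Estimating, explaining, and improving model performance under distribution shift. *AISTATS*. arXiv:2605.31250.
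- Bachoc, F., Gamboa, F., Halford, M., Loubes, J.-M., and Risser, L. (2023). Explaining machine learning models using entropic variable projection. *Information and Inference*. arXiv:1810.07924.
- Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19.
- Ben-David, S., Blitzer, J., Crammer, K., and Pereira, F. (2006). Analysis of representations for domain adaptation. *NIPS*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brekelmans, R., Masrani, V., Wood, F., Ver Steeg, G., and Galstyan, A. (2020). All in the exponential family: Bregman duality in thermodynamic variational inference. arXiv:2007.00642.
- Busa-Fekete, R., Fotakis, D., Szörényi, B., and Zampetakis, M. (2019). Optimal learning of Mallows block model. arXiv:1906.01009.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3.
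- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12.
- Dymetman, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.
- Föllmer, H. and Schied, A. (2016). *Stochastic Finance*, 4th edition. De Gruyter.
- Liu, Z., Power, S., and Chen, Y. (2025). A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.
- Mansour, Y., Mohri, M., and Rostamizadeh, A. (2009). Domain adaptation: Learning bounds and algorithms. *COLT*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
- Rogers, L. C. G. (1994). Equivalent martingale measures and no-arbitrage. *Stochastics and Stochastics Reports*, 51.
- Tallman, E. and West, M. (2022). On entropic tilting and predictive conditioning. arXiv:2207.10013.

# Supplementary Materials

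## A Proof of the Finite-Sample Bounds

### A.1 Proof of Lemma 2.2

Let $\psi(s)=\log\mathbb E_0e^{sZ}$, so that $dM_s=e^{sZ-\psi(s)}dM_0$. Boundedness allows differentiation under the integral. This gives $\psi'(s)=\mathbb E_sZ$ and
$$\frac{d}{ds}\mathbb E_su=\mathbb E_s\big[u\,(Z-\psi'(s))\big]=\mathrm{Cov}_s(u,Z).$$
Integrating proves (1), and taking $u=Z$ shows that $\psi''(s)=\mathrm{Var}_s(Z)$. The first two expressions in (2) both equal $\psi(1)-\psi'(0)$. Since $\psi(0)=0$, Taylor's formula equates this with the third. ∎

### A.2 Proof of Lemma 2.3

Let $\Delta=\hat\mu_Q-\mu_Q$ and $a\in\mathbb R$. Apply (2) with $M_0=Q_X$ and $Z=a\phi_j/m$, whose variance under any law is at most $a^2R^2/m^2$. Multiplying over the $m$ independent observations gives $\mathbb Ee^{a\Delta_j}\le e^{a^2R^2/(2m)}$.

The function $\cosh\sqrt x=\sum_{i\ge0}x^i/(2i)!$ is convex on $[0,\infty)$. Hence, for $\theta>0$,
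$$\tfrac12\,\mathbb Ee^{\theta\|\Delta\|}\le\mathbb E\cosh(\theta\|\Delta\|)\le\frac1k\sum_{j=1}^k\mathbb E\cosh\big(\theta\sqrt k\,\Delta_j\big)\le e^{k\theta^2R^2/(2m)}.$$
Write $C=C_{m,k,\delta}$. Markov's inequality with $\theta=mC/(kR^2)$ yields
$$\mathbb P(\|\Delta\|>C)\le2e^{-mC^2/(2kR^2)}=\delta. \qquad\blacksquare$$

### A.3 Proof of Theorem 2.5

By Assumption 2.4(c), (d) and Lemma 2.3, with probability at least $1-2\delta$,
$$\|\nabla H(\hat\xi)-\mu_Q\|\le\|\nabla H(\hat\xi)-\nabla\hat H(\hat\xi)\|+\|\hat\mu_Q-\mu_Q\|\le\rho .$$
Fix a sample in this event and put $v=\hat\xi-\xi^\star$. Apply Lemma 2.2 with $M_0=P_{\xi^\star}$ and $Z=\langle v,\Phi\rangle$. Then $M_s=P_{\xi^\star+sv}$ and $\psi(s)=H(\xi^\star+sv)-H(\xi^\star)$. The segment from $\xi^\star$ to $\hat\xi$ lies in $\Xi$, so Assumption 2.4(b) gives
$$\sigma\|v\|^2\le\psi''(s)=\mathrm{Var}_s(Z)\le L\|v\|^2\qquad(0\le s\le1).$$

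**Step 1: the parameter.** Formula (1) with $u=Z$ gives
$$\sigma\|v\|^2\le\int_0^1\mathrm{Var}_s(Z)\,ds=\langle v,\nabla H(\hat\xi)-\mu_Q\rangle\le\rho\|v\|. \tag{4}$$
Thus $\|v\|\le\rho/\sigma$.

**Step 2: the KL divergence.** Formula (2) gives
$$\mathrm{KL}(M_0\|M_1)\le L\|v\|^2\int_0^1(1-s)\,ds=\frac L2\|v\|^2 .$$

**Step 3: total variation.** An indicator has variance at most $1/4$. Formula (1) with $u=\mathbf 1_A$ and Cauchy–Schwarz therefore give, for every measurable $A$,
$$|M_1(A)-M_0(A)|\le\frac12\int_0^1\sqrt{\mathrm{Var}_s(Z)}\,ds\le\frac{\sqrt L}2\|v\|. \qquad\blacksquare$$

To obtain Remark 2.6, note that (4) also gives $\int_0^1\mathrm{Var}_s(Z)\,ds\le\rho^2/\sigma$. Insert this into (2), and into Step 3 using the concavity of the square root.

## B Proof of Proposition 2.1

**Step 1: convexity.** The set $\{H<\infty\}$ is convex and open, and contains $0$. For $\xi$ in this set and small $c>0$, the function
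$$e^{\langle\xi,\Phi\rangle+c\|\Phi\|_1}\le\sum_{\omega\in\{\pm1\}^k}e^{\langle\xi+c\omega,\Phi\rangle}$$
is $P_X$-integrable. So $\Phi$ is integrable, and we may differentiate under the integral:
$$\nabla\mathcal J(\xi)=\mathbb E_{P_\xi}\Phi-t,\qquad\nabla^2\mathcal J(\xi)=\mathrm{Cov}_{P_\xi}(\Phi).$$
The covariance is positive definite, since $P_\xi$ is equivalent to $P_X$ and no $\langle v,\Phi\rangle$ with $v\neq0$ is a.s. constant. Hence $\mathcal J$ is strictly convex on its domain.

**Step 2: existence.** Put $U=\Phi-t$. For $v\ne0$, the variable $\langle v,U\rangle$ has mean zero under $P^\circ$ and is not a.s. zero. It is therefore positive with positive probability under $P^\circ$, and so under $P_X$. By continuity, $a=\min_{\|v\|=1}\mathbb E_{P_X}\langle v,U\rangle_+$ is positive. Since $e^z\ge z_+$,
$$e^{\mathcal J(\xi)}=\mathbb E_{P_X}e^{\langle\xi,U\rangle}\ge a\|\xi\|.$$
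Also, $\mathcal J(0)=0$ and $\mathcal J$ is lower semicontinuous by Fatou's lemma. It therefore attains its minimum at a point $\xi^\star$ of its open domain. By Step 1, this point is unique and $\mathbb E_{P_{\xi^\star}}\Phi=t$.

**Step 3: optimality.** Let $\mathbb E_{P'}\Phi=t$. We may assume $P'\ll P_X$, since otherwise the divergence is infinite. The function $\log(dP_{\xi^\star}/dP_X)=\langle\xi^\star,U\rangle-\mathcal J(\xi^\star)$ is $P'$-integrable with mean $-\mathcal J(\xi^\star)$. Hence
$$\mathrm{KL}(P'\|P_X)=\mathrm{KL}(P'\|P_{\xi^\star})-\mathcal J(\xi^\star).$$
The divergence on the right is nonnegative and vanishes only at $P'=P_{\xi^\star}$. ∎

**The empirical case.** Suppose $\hat\mu_Q$ is in the relative interior of $\mathrm{conv}\{\Phi(X_i)\}_{i\le n}$. It is then a convex combination of these points with positive weights, which supplies $P^\circ$. Apply the proposition on $\mathcal X\times\mathcal Y$ with base law $\hat P$ and $t=\hat\mu_Q$. The unique optimal weights are proportional to $e^{\langle\hat\xi,\Phi(X_i)\rangle}$.

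Here, as in Bachoc et al. (2023), nondegeneracy means that $1,\phi_1,\dots,\phi_k$ are linearly independent on the sample. The constant function must be included for $\hat\xi$ to be unique, as $\Phi\equiv1$ shows. The conclusion about the weights holds even in the degenerate case, after redundant coordinates are discarded.

## C Proof of Theorem 3.2

The signed measure $\nu=Q-P^\star$ integrates $1,\phi_1,\dots,\phi_k$ to zero. By alignment it integrates every disagreement function to zero, so the discrepancy vanishes. For $h,g\in\mathcal H$, we may therefore subtract $\ell(h(x),g(x))$ inside the integral. By (3) and $|\nu|\le P^\star+Q$,
$$|\epsilon_Q(h)-\epsilon_{P^\star}(h)|=\Big|\int\big[\ell(h(x),y)-\ell(h(x),g(x))\big]\,d\nu\Big|\le\int\ell(g(x),y)\,d|\nu|\le\epsilon_{P^\star}(g)+\epsilon_Q(g).$$
Take the infimum over $g$. ∎

## D Proof of Theorem 4.1

Let $D$ be any law, and repeat the display in §C with $\nu=D-\hat P^\star$. Subtracting the disagreement function now changes the integral by at most $\mathrm{disc}_\ell(\hat P^\star_X,D_X)$. Thus, for all $h\in\mathcal H$,
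$$|\epsilon_D(h)-\epsilon_{\hat P^\star}(h)|\le\mathrm{disc}_\ell(\hat P^\star_X,D_X)+\lambda_{\hat P^\star,D}.$$
Applying this to $f$ and $\tilde f$ gives
$$\epsilon_D(f)-\epsilon_D(\tilde f)\ge\Delta_{\rm emp}-2\big(\mathrm{disc}_\ell(\hat P^\star_X,D_X)+\lambda_{\hat P^\star,D}\big). \tag{5}$$
Taking $D=\hat Q$ proves the first claim.

For $D=Q$, every disagreement function $\gamma=\beta_0+\langle\beta,\Phi\rangle+r$ satisfies
$$\Big|\int\gamma\,d\nu\Big|=\Big|\langle\beta,\mu_Q-\hat\mu_Q\rangle+\int r\,d\nu\Big|\le B_\Phi\|\mu_Q-\hat\mu_Q\|+2\eta_\Phi .$$
On the event of Lemma 2.3, the discrepancy in (5) is therefore at most $B_\Phi C_{m,k,\delta}+2\eta_\Phi$. This proves the second claim. ∎
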